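# The smoothed number of simplex pivots in low-rank convex maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno's modification of the simplicial algorithm solves all its linear programs over one fixed polytope, in order to save simplex pivots. We study the total number of pivots when the $m$ normalized constraints in $n$ variables receive Gaussian noise of standard deviation $\sigma\le(n\ln m)^{-1/2}$. We first show that the projection of the feasible set onto a fixed $k$-dimensional subspace has at most $(Cn^{3/2}\ln m/\sigma)^{k-1}$ vertices in expectation. Hence any quasiconvex function of fixed rank $k$ can be maximized exactly over the perturbed polytope in expected polynomial time, although the worst case is NP-hard for $k=2$. Suppose next that the objective is a smooth, strongly convex function of $k-1$ variables plus a linear function, and that the linear coefficients of those variables are also perturbed. For feasible sets of bounded radius, a simplicial algorithm with Kuno's relaxation then lowers the exponent of $1/\sigma$ to $k/2+\gamma$, for any $\gamma>0$. Among bounds polynomial in $n$, $\ln m$ and the radius, the exponents $k-1$ and $k/2$ cannot be reduced. The second lower bound applies to all simplicial algorithms that solve this relaxation by primal pivots, whatever their subdivision rule, pivot rule and warm starts.

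**Key words:** Global optimization, convex maximization, simplicial algorithm, smoothed analysis, simplex method, shadow of a polytope.

## 1 Introduction

Many convex maximization problems have low rank, in the sense that the objective depends on only a few linear forms of the variables. Low rank does not remove the worst-case difficulty, since a single squared variable plus a linear function already gives an NP-hard problem [14]. In experiments, however, such problems often yield to a modest amount of linear programming. A standard way to organize that work is the simplicial algorithm of Horst [6]. It partitions the space of the nonlinear variables into simplices and solves one linear program for each of them.

Kuno [12] observed that much of the effort goes into restoring optimality when the simplex changes. He therefore removed the simplex constraint from the linear programs. These then share one feasible set, and the whole computation becomes a walk along the edges of a single polytope. His experiments on random instances show large savings. They raise the question of how long this walk has to be.

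For a single linear program, the corresponding question is addressed by the smoothed analysis of Spielman and Teng [15], in which arbitrary constraints receive Gaussian noise of standard deviation $\sigma$. The central estimate there bounds the number of vertices of a *two-dimensional* projection, or shadow, of the feasible set. Its dependence on $\sigma$ was reduced to $\sigma^{-2}$ by Dadush and Huiberts [3] and to $\sigma^{-3/2}$ by Huiberts, Lee and Zhang [7]. Using a partly random plane, Bach and Huiberts [1] obtained a simplex method with the optimal dependence $\sigma^{-1/2}$.

Less is known about nonconvex problems and shadows of higher dimension. There are average-case results for certain low-rank problems [10], and for multiobjective linear programs [11] in the rotation-invariant model of [2]. The closest smoothed result is due to Kelner and Nikolova [8]. They bound $k$-dimensional shadows under a random rotation of the subspace, for polytopes with integer vertices of polynomially bounded coordinates. We know of no earlier smoothed bound for $k\ge3$ in the model of Spielman and Teng.

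In this paper, we prove the bound $(Cn^{3/2}\ln m/\sigma)^{k-1}$ in that model, for every $k\ge2$. It gives an exact pivoting algorithm of expected polynomial time for all quasiconvex objectives of fixed rank $k$. We then show that pruning is provably better than enumeration for $k\ge 3$ and small $\sigma$. When the nonlinear part is smooth and strongly convex, its linear coefficients are perturbed, and the feasible set has bounded radius, a simplicial algorithm attains the exponent $k/2+\gamma$. One family of polytopes shows that $k-1$ is the correct exponent for shadows, and that no algorithm solving Kuno's relaxation by primal pivots has an exponent below $k/2$. For $k=1$, this last value is the exponent of [1].

We borrow from [1, 7] the idea that a typical shadow vertex has neither small slacks nor small multipliers. Those papers measure lengths and angles along a polygon. We instead compare *all pairs* of typical vertices, which leads to a packing problem in any dimension. Branch-and-bound raises a further difficulty, because it selects its linear programs after seeing the noise. We handle this by a pivot bound that survives conditioning on rare events.

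Section 2 defines the problem and the model. Section 3 bounds the shadows, and Section 4 analyzes the simplicial algorithm. The lower bounds are in Section 5, and Section 6 discusses the scope of the results.

## 2 Low-rank convex maximization and the simplicial algorithm

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, where $m>n\ge2$, and put $D=\{z\in\mathbb R^n\mid Az\le b\}$. A problem of rank $k$ has the form

$$\left|\begin{array}{ll}\text{maximize}&\phi(Tz)\\ \text{subject to}&z\in D,\end{array}\right.\tag{1}$$

where $T\in\mathbb R^{k\times n}$ has rank $k\ge2$ and $\phi:\mathbb R^k\to\mathbb R$ is quasiconvex. We write $W$ for the row space of $T$. The test problems of [12] have the more special form

$$\left|\begin{array}{ll}\text{maximize}&F(x,y)=f(x)+c\cdot x+d\cdot y\\ \text{subject to}&(x,y)\in D,\end{array}\right.\tag{2}$$

where $x\in\mathbb R^q$, $y\in\mathbb R^{n-q}$, $d\neq0$ and $f$ is convex. In this case $k=q+1$ and $W=\mathbb R^q\times\mathbb Rd$. We denote the optimal value of (2) by $F^*$.

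### Outline of the modified simplicial algorithm

Suppose that $D$ is a nonempty polytope whose $x$-projection lies in a $q$-simplex $S^1$. For a $q$-simplex $S\subset S^1$, let $g_S$ be the affine function interpolating $f$ at the vertices of $S$, and let $p_S$ be its gradient. Kuno's relaxation is

$$\mathrm P'(S)\ \left|\begin{array}{ll}\text{maximize}&g_S(x)+c\cdot x+d\cdot y\\ \text{subject to}&(x,y)\in D.\end{array}\right.$$

Its value $\beta(S)$ bounds $F$ on the feasible points with $x\in S$. Its optimal vertex $\omega=(\omega_x,\omega_y)$ is used to update the best known value $\alpha$. Given a tolerance $\varepsilon\ge0$, the algorithm discards $S$ if $\beta(S)\le\alpha+\varepsilon$, and otherwise subdivides it. Every profit vector $(p_S+c,d)$ lies in $W$.

### The perturbation model

The rows $h_i=(a_i,b_i)\in\mathbb R^{n+1}$ are independent Gaussian vectors with covariance $\sigma^2I$ and arbitrary means of norm at most one. We assume throughout that

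$$0<\sigma\le(n\ln m)^{-1/2}.\tag{3}$$

Larger noise in the rows reduces to this case by scaling them, which does not change $D$. The subspace $W$ is fixed before the noise is drawn. Arithmetic is exact, and $C$ denotes absolute constants that may change from line to line.

Almost surely, any $n$ rows of $A$ are independent and no $n+1$ constraints are active at one point. A *basis* is a set $I$ of $n$ row indices. It determines the point $z_I=A_I^{-1}b_I$, and is *feasible* if $z_I\in D$. A feasible basis is optimal exactly for the profit vectors in $\operatorname{cone}\{a_i\mid i\in I\}$. We call it a *shadow basis* for $W$ if this cone meets $W\setminus\{0\}$.

Let $V(W)$ be the number of shadow bases. The projection of $D$ onto $W$ has at most $V(W)$ vertices. If successive problems $\mathrm P'(S)$ are solved by moving the profit vector along segments, only shadow bases are visited, regardless of the subdivision rule.

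A standard Gaussian vector $X\in\mathbb R^l$ satisfies $\Pr(\|X\|>\sqrt l+t)\le e^{-t^2/2}$. In particular,

$$\Pr\bigl(\|X\|>4\sqrt{n\ln m}\bigr)\le m^{-2n}\qquad(l\le n+1).\tag{4}$$

Each algorithm below begins with one ordinary linear program. We omit its cost, which is $\sigma^{-1/2}(n\ln m)^{O(1)}$ expected pivots by [1].

## 3 Number of vertices within reach of the bounding process

For a basis $I$, let $\nu_I=(-z_I,1)/\sqrt{1+\|z_I\|^2}$. Then $\nu_I\cdot h_j$ is the slack of the $j$th constraint at $z_I$, divided by $\sqrt{1+\|z_I\|^2}$. For $0<t\le1$, put

$$\tau(t)=\frac{t\sigma}{C_0\,n\ln^{3/2}m},$$

where $C_0$ is a sufficiently large absolute constant. An index $j\notin I$ is called *$t$-close* to a feasible basis $I$ if $\nu_I\cdot h_j<\tau(t)$.

**Lemma 3.1** *For every fixed subspace $W$ and integer $r\ge1$, the expected number of shadow bases with at least $r$ $t$-close indices is at most $t^r(\mathbb EV(W)+1)$.*

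*Proof.* Condition on the rows in $I$. They determine $\nu_I$ and whether the cone of $I$ meets $W\setminus\{0\}$. The variables $X_j=\nu_I\cdot h_j/\sigma$, $j\notin I$, are independent and normal, with variance one and some means $\mu_j$. Let $\Phi$ be the standard normal distribution function. The probability that $I$ is feasible is $e^{-\Lambda}$, where $\Lambda=-\sum_j\ln\Phi(\mu_j)$.

Put $s=\tau(t)/\sigma\le(\ln m)^{-1/2}$. We claim that

$$\Pr(X_j<s\mid X_j\ge0)\le Cs\left(-\sqrt{\ln m}\,\ln\Phi(\mu_j)+1/m\right).\tag{5}$$

We use the Mills ratio inequality $\Phi'(u)\le(1+|u|)\Phi(-|u|)$.

- If $\mu_j\le0$, the left side is at most $s\Phi'(\mu_j)/\Phi(\mu_j)\le s(1+|\mu_j|)$, while $-\ln\Phi(\mu_j)\ge\ln2+\mu_j^2/2$.
- If $0<\mu_j\le3\sqrt{\ln m}$, it is at most $2e^3s\Phi'(\mu_j)\le Cs\sqrt{\ln m}\,\Phi(-\mu_j)$, while $\Phi(-\mu_j)\le-\ln\Phi(\mu_j)$.
- If $\mu_j>3\sqrt{\ln m}$, it is at most $2s\Phi'(2\sqrt{\ln m})\le s/m$.

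This proves (5). The sum of these conditional probabilities is at most $a(\Lambda+1)$, where $a=Cs\sqrt{\ln m}$. We choose $C_0$ so that $3an\ln m\le t$.

The $X_j$ remain independent when conditioned on feasibility. Hence $I$ is feasible and has at least $r$ $t$-close indices with probability at most

$$e^{-\Lambda}a^r(\Lambda+1)^r/r!.$$

If $\Lambda\le2n\ln m$, this is at most $t^re^{-\Lambda}$. Otherwise, the inequality $(\Lambda+1)^r/r!\le2^re^{(\Lambda+1)/2}$ bounds it by $(4a)^rm^{-n}\le t^rm^{-n}$. Multiply by the indicator that the cone of $I$ meets $W\setminus\{0\}$, take expectations, and sum over the at most $m^n$ bases. $\square$

The next lemma is a conic version of an argument of Dudley [4].

**Lemma 3.2** *Let $k\ge2$ and $0<\eta\le1$. Suppose that unit vectors $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb R^{k+1}$ satisfy $u_i\cdot v_i=0$, and $u_i\cdot v_j\ge\eta$ for $i\ne j$. Then $N\le(C/\sqrt\eta)^{k-1}$.*

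*Proof.* Let $B$ be the sum of $\operatorname{conv}\{0,2u_1,\dots,2u_N\}$ and the unit ball. For $s\in[1,2]$, the point $su_i-v_i$ minimizes the inner product with $v_i$ over $B$, so it lies on the boundary of $B$. For $i\ne j$ and $s,s'\in[1,2]$,

$$\|(su_i-v_i)-(s'u_j-v_j)\|^2\ge-4(su_i-s'u_j)\cdot(v_i-v_j)\ge8\eta .$$

Letting $s$ advance in steps of $\sqrt\eta$, we obtain at least $N/\sqrt\eta$ boundary points at mutual distance at least $\sqrt\eta$.

The body $B$ lies in the ball of radius $3$. The nearest-point map from the sphere of that radius to the boundary of $B$ is surjective and nonexpansive. The sphere therefore contains equally many points at mutual distance at least $\sqrt\eta$. The open balls of radius $\sqrt\eta/2$ around them are disjoint and lie in a shell of thickness $\sqrt\eta$. Comparing volumes gives $N/\sqrt\eta\le2(k+1)(7/\sqrt\eta)^k$, which proves the claim. $\square$

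**Theorem 3.3** *Under (3), every fixed subspace $W$ of dimension $k\ge2$ satisfies*

$$\mathbb EV(W)\le\left(\frac{Cn^{3/2}\ln m}{\sigma}\right)^{k-1}.$$

*Moreover, $V(W)$ is almost surely the number of vertices of the projection of $D$ onto $W$.*

*Proof.* Put $\mu=\sigma/(40n\sqrt{\ln m})$. Let $\mathcal A_I$ be the event that $I$ is a shadow basis with no $\frac12$-close index. Lemma 3.1 gives

$$\sum_I\Pr(\mathcal A_I)\ge(\mathbb EV(W)-1)/2.\tag{6}$$

Call $I$ *good* if $\mathcal A_I$ holds and there are numbers $\lambda_i\ge\mu/(2n)$, $i\in I$, with sum one and $\sum_i\lambda_ia_i\in W$.

Fix $I$ and let $h=n^{-1}\sum_{i\in I}h_i$. Modify the data by replacing $h_i$ with $h_i+\mu h$ for each $i\in I$. This changes neither $z_I$ nor the other rows. A convex combination of the modified rows with weights $\lambda_i$ is the combination of the original rows with weights $\lambda_i+\mu/n$. Thus, if the modified data satisfy $\mathcal A_I$, then $I$ is good for the original data.

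The vector $h$ is Gaussian, with covariance $\sigma^2I/n$ and a mean $\bar h$ of norm at most one. It is independent of the differences $h_i-h$ and of the other rows. The modification only multiplies $h$ by $1+\mu$. The law of the modified data therefore has density

$$\varrho=(1+\mu)^{-n-1}\exp\left(\frac n{2\sigma^2}\Bigl(\|h-\bar h\|^2-\Bigl\|\frac h{1+\mu}-\bar h\Bigr\|^2\Bigr)\right)$$

with respect to the original law. By (4), we have $\|h-\bar h\|\le4\sigma\sqrt{\ln m}$ except with probability $m^{-2n}$. In that case $\|h\|\le4$, and

$$\ln\varrho\ge-(n+1)\mu-\frac n{\sigma^2}\left(16\sigma\mu\sqrt{\ln m}+8\mu^2\right)\ge-\frac12 .$$

Hence $\Pr(I\text{ is good})\ge(\Pr(\mathcal A_I)-m^{-2n})/2$. If $G$ is the number of good bases, (6) yields

$$\mathbb EV(W)\le4\,\mathbb EG+3.\tag{7}$$

To bound $G$, suppose that $\|h_i\|\le5$ for all $i$. By (3) and (4), the opposite event contributes at most one to $\mathbb EG$. For a good basis $I$, put $u_I=\sum_{i\in I}\lambda_ih_i$. This vector lies in $W\times\mathbb R$, has norm at most $5$, and satisfies $\nu_I\cdot u_I=0$.

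Let $J$ be another good basis. Every term of $\sum_{i\in I}\lambda_i\,\nu_J\cdot h_i$ is nonnegative, and some index of $I$ lies outside $J$. Therefore

$$\nu_J\cdot u_I\ge\mu\,\tau(1/2)/(2n).$$

If $G\ge2$, project each $\nu_I$ onto $W\times\mathbb R$, and normalize these projections and the $u_I$. None of them vanishes, by the last inequality. Lemma 3.2 applies with

$$\eta=\frac{\mu\,\tau(1/2)}{10n}=\frac{\sigma^2}{800\,C_0\,n^3\ln^2m},$$

and (7) gives the bound.

For the last assertion, apply the same modification to the event that $I$ is a shadow basis, and let $\mu\to0$. Since $\varrho\to1$, almost surely $W$ meets the interior of the cone of every shadow basis. Each such $z_I$ is then the unique maximizer of a profit vector in $W$. These points project to distinct vertices. $\square$

Enumerating a shadow is a familiar approach to (1); see, for example, [8]. Theorem 3.3 bounds its cost.

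**Corollary 3.4** *Fix $k\ge2$. There is an algorithm that solves (1) exactly whenever $D$ is nonempty and bounded. In expectation it uses at most $(Cn^{3/2}\ln m/\sigma)^{k-1}$ primal pivots and evaluations of $\phi$, and a number of arithmetic operations polynomial in $m$, $n$ and $1/\sigma$. The quasiconvex function $\phi$ may be chosen after the noise is drawn.*

*Proof.* Consider the graph formed by the vertices and edges of $D$ on which some nonzero vector of $W$ is maximized. The closed cones of its vertices cover the connected set $W\setminus\{0\}$. If two of these cones share a nonzero $w\in W$, their vertices are joined by a path in the face optimal for $w$. Hence the graph is connected.

At a shadow basis $I$, the edge obtained by releasing $i\in I$ belongs to the graph exactly when, for some $u\in\mathbb R^k$, the vector $\lambda=A_I^{-\top}T^\top u$ satisfies $\lambda\ge0$, $\lambda_i=0$ and $\sum_j\lambda_j=1$. This system in $k$ variables is decided in linear time [13]. A ratio test identifies the other end of the edge.

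A depth-first search thus visits all shadow bases with at most $2V(W)$ pivots and polynomial work per basis. A quasiconvex function attains its maximum over the polytope $TD$ at a vertex, so one of the visited points solves (1). $\square$

## 4 Reduction of pivots by pruning

We now turn to (2) and assume that $f$ is twice differentiable, with

$$L^{-1}I\preceq\nabla^2f(x)\preceq LI\qquad(x\in\mathbb R^q)\tag{8}$$

for a known $L\ge1$. This includes every positive definite quadratic. We also let $c$ be Gaussian, with an arbitrary mean and covariance $\sigma^2I$, independent of $(A,b)$. The function $f$ and the vector $d$ are fixed in advance.

Let $S^1$ be a fixed translate of $\{x\mid\rho\ge x_1\ge\dots\ge x_q\ge0\}$, and fix $R\ge1$. Let $\mathcal E$ be the event that $D$ is nonempty, lies in the ball of radius $R$ about the origin, and has its $x$-projection in $S^1$. The algorithm is run only on $\mathcal E$, and all counts are zero otherwise. In this section, $K$ denotes constants depending only on $q$, $L$, $\rho$, and on $r$ or $\gamma$ where these occur.

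### Simplicial algorithm with a regular subdivision

We use Freudenthal's subdivision [5], in which every simplex has $2^q$ children. The vertices of a simplex of level $j$ form a path that takes one step of length $\delta=\rho2^{-j}$ in each coordinate direction. Each component of $p_S$ is therefore a partial derivative of $f$ at a point of $S$, and

$$\|p_S-\nabla f(x)\|_\infty\le L\sqrt q\,\delta\qquad(x\in S).\tag{9}$$

Call $S$ *settled* if the solution $\omega$ of $\mathrm P'(S)$ is optimal for all profit vectors $(p+c,d)$ with $\|p-p_S\|_\infty\le L\sqrt q\,\delta$. This can be read from the optimal tableau. A settled simplex may be discarded, because every $(x,y)\in D$ with $x\in S$ satisfies

$$F(\omega)-F(x,y)\ge(\nabla f(x)+c)\cdot(\omega_x-x)+d\cdot(\omega_y-y)\ge0.$$

```
algorithm pivot_bb
    draw a standard Gaussian vector ζ in R^n;
    find the vertex z0 of D that maximizes ζ·z;
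    α ← −∞;  List ← ∅;  call bound(S^1);
    while some S in List has β(S) > α do
        remove from List the first simplex S with the largest β(S);
        for each child S' of S do call bound(S');       # branching process
    end while
    return the incumbent;
end.

procedure bound(S)                                      # bounding process
    starting at z0, follow the optimal vertices for ζ + s(p_S + c, d),
        as s increases from 0 to ∞, to the solution ω of P'(S);
    if F(ω) > α then make ω the incumbent and let α ← F(ω);
    if S is not settled then append S to List;
end.
```

Almost surely every $\mathrm P'(S)$ has a unique solution. The simplices generated then depend on $(A,b,c)$ but not on $\zeta$. Let $N_j$ be the number of simplices of level $j$ that are subdivided.

The second-order accuracy of linearization, used in the next proof, also underlies the approximation scheme of Vavasis [16]. The change of variables by a logarithmic Laplace transform is adapted from Klartag [9].

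**Lemma 4.1** *For every $j\ge0$, we have $\mathbb EN_j\le K\min\{\sigma^{-q/2},\,2^{-j}\sigma^{-4q-3}\}$.*

*Proof.* Fix $(A,b)$ in $\mathcal E$, and let $S$ be a subdivided simplex of level $j$. Then $\beta(S)\ge F^*$. This is clear if $\alpha=F^*$. Otherwise the $x$-part of an optimal solution lies in a listed simplex, whose bound is at least $F^*$.

If $v$ is a vertex of $S$, then (8) and (9) give

$$g_S(x)-f(x)\le qL\delta\|x-v\|-\|x-v\|^2/(2L)\qquad(x\in\mathbb R^q).$$

At $x=\omega_x$, the left side equals $\beta(S)-F(\omega)\ge F^*-F(\omega)\ge0$. Consequently,

$$\|\omega_x-v\|\le K\delta,\qquad F(\omega)\ge F^*-K\delta^2.\tag{10}$$

*The first bound.* Consider the closed cubes $Q$ of a grid of mesh $\delta$ that meet the $x$-projection of $D$. Let

$$F_Q(c)=\max\{F(x,y)\mid(x,y)\in D,\ x\in Q\}.$$

Let $M(c)$ be the number of cubes with $F_Q(c)\ge F^*-K\delta^2$, with $K$ as in (10). Then $N_j\le KM(c)$.

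The maximum defining $F_Q$ is attained at a vertex of a polytope, so $F_Q$ is convex and piecewise linear. Outside finitely many hyperplanes it has a locally constant gradient $x_Q\in Q\cap S^1$. The function

$$\Psi(c)=\delta^2\ln\sum_Q\exp(F_Q(c)/\delta^2)$$

is convex. Choose a cube at random, with probability proportional to $\exp(F_Q(c)/\delta^2)$. Outside those hyperplanes, $x_Q$ has mean $\nabla\Psi(c)$ and covariance $\delta^2\nabla^2\Psi(c)$. No cube has probability greater than $K/M(c)$.

Add to $x_Q/\delta$ an independent uniform point of $[0,1]^q$. The sum has density at most $K/M(c)$ and covariance $\Sigma=\nabla^2\Psi(c)+I/12$. By Chebyshev's inequality, an ellipsoid of volume $K\sqrt{\det\Sigma}$ carries half of its mass. Hence

$$M(c)^2\le K\det(I+\nabla^2\Psi(c)).$$

The map $c\mapsto c+\nabla\Psi(c)$ is injective by convexity, and it sends any unit cube $B$ into $B+S^1$. A change of variables gives $\int_BM(c)^2\,dc\le K$.

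Let $\pi$ be the density of $c$. Apply the Cauchy–Schwarz inequality on each cube of a unit grid centered at the mean of $c$. Since $\sigma\le1$,

$$\mathbb E_cM(c)\le K\sum_B\Bigl(\int_B\pi^2\Bigr)^{1/2}\le K\sigma^{-q/2}.$$

*The second bound.* The vertex $\omega$ comes from a shadow basis for $W$. The set of $p$ for which it maximizes $(p,d)\cdot z$ is defined by $n$ affine inequalities independent of $c$. Since $S$ is not settled, $p_S+c$ is within $K\delta$ of one of the bounding hyperplanes. By (8)–(10), the same holds for $\nabla f(\omega_x)+c$.

For a given vertex, this has probability at most $Kn\delta/\sigma$. By (10), each vertex arises from at most $K$ subdivided simplices of level $j$. Thus $\mathbb E_cN_j\le KnV(W)\delta/\sigma$. Finally, (3) and Theorem 3.3 give $n\le\sigma^{-2}$ and $\mathbb EV(W)\le K\sigma^{-4q}$. $\square$

### Linear programs selected by the noise

We cannot multiply this count by the expected cost of one linear program, since the algorithm might select precisely the expensive ones. The next lemma limits that effect. The random auxiliary objective and its translation are ideas of [1]. The additional ingredient is the case $r>1$ of Lemma 3.1.

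**Lemma 4.2** *Let $w$ be a fixed unit vector, and let $\zeta$ be a standard Gaussian vector independent of $(A,b)$. Let $\Pi$ be the number of feasible bases that are optimal for $\zeta+sw$ for some $s\ge0$. Let $E$ be any event determined by $(A,b)$ on which $D$ lies in the ball of radius $R$. Then, for every integer $r\ge2$,*

$$\mathbb E[\Pi\,1_E]\le K\sqrt R\,(n\ln m)^{r+2}\,\sigma^{-1/2-1/r}\,\Pr(E)^{1-1/r}.$$

*Proof.* Assume $\Pr(E)>0$, and put

$$u=\sigma\Pr(E),\qquad t=u^{1/r},\qquad H=n\ln m+\ln(1/u),\qquad M=4\sqrt H.$$

Condition on $\zeta$, and apply Lemma 3.1 and Theorem 3.3 to the plane spanned by $\zeta$ and $w$. The bases with at least $r$ $t$-close indices contribute at most

$$t^r\,Cn^{3/2}\ln m/\sigma=Cn^{3/2}(\ln m)\Pr(E)\tag{11}$$

to the expectation. Call the other feasible bases *regular*.

We next discard some exceptional events. With probability at least $1-2um^{-n}$, the vectors $\zeta,a_1,\dots,a_m$ all have norm at most $M$.

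Take any $n-1$ rows of $A$ in increasing order. The distance of each from the span of $w$ and its predecessors is below $\sigma um^{-2n}$ with probability at most $um^{-2n}$. Except with probability $um^{-n}$, none of these distances is so small, for any choice of rows. The product of the $n-1$ distances is the absolute determinant of $w$ and the chosen rows. It follows that $w$ has distance at least

$$\Delta=(\sigma um^{-2n}/M)^{n-1}$$

from every hyperplane spanned by rows of $A$. Since $\Pi\le m^n$, the exceptional events contribute at most $3u$.

Fix nonexceptional data $(A,b)$ in $E$, and put $s^*=2M/\Delta$. If $\|\zeta\|\le M$, the ray $\zeta+sw$ meets none of those hyperplanes for $s\ge s^*$. We may therefore restrict $s$ to $[0,s^*]$. Note that

$$\Lambda:=\log_2(1+s^*)\le CH^2.$$

For a regular basis $I$, let $\Omega_I$ be the set of $\zeta$ with $\|\zeta\|\le M$ such that $I$ is optimal for some $s\in[0,s^*]$. Put

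$$\mu=\frac1{2nM^2},\qquad\Omega'_I=\Omega_I+\mu\sum_{i\in I}a_i.$$

The translation has length at most $1/(2M)$. Comparing Gaussian densities gives $\Pr(\Omega_I)\le2\Pr(\Omega'_I)$. It now suffices to bound the number of sets $\Omega'_I$ containing a given point $\zeta$, where necessarily $\|\zeta\|\le M+1$.

For each such $I$, choose $s_I\in[0,s^*]$ so that $\zeta+s_Iw$ is a combination of the $a_i$, $i\in I$, with all coefficients at least $\mu$. Let $J$ be another such basis. If $I$ contains an index that is neither in $J$ nor $t$-close to $J$, then

$$(\zeta+s_Iw)\cdot(z_I-z_J)\ge\eta:=\mu\tau(t)\ge t\sigma/(CH^3).\tag{12}$$

Since $J$ is regular, at most $\binom{n+r-1}{n}\le(n+1)^{r-1}$ bases, including $J$, contain no such index. Order the bases by $s_I$ and select greedily. We obtain a subsequence containing at least a fraction $(n+1)^{1-r}$ of them, in which (12) holds whenever $I$ immediately follows $J$.

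For such a pair, put $v=z_I-z_J$. The optimality of $J$ gives $(\zeta+s_Jw)\cdot v\le0$. With (12), this implies $(s_I-s_J)\,w\cdot v\ge\eta$ and $(w-\zeta)\cdot v\ge(1+s_J)\,w\cdot v>0$. Therefore

$$\frac{s_I-s_J}{1+s_J}\,\bigl((w-\zeta)\cdot v\bigr)\ge\eta.$$

The second factors telescope to at most $2R(M+2)$. At most $\Lambda$ of the first factors exceed one. The others sum to at most $\Lambda$, because $x\le\log_2(1+x)$ on $[0,1]$. By the Cauchy–Schwarz inequality, the subsequence has length at most

$$1+\Lambda+\sqrt{2R(M+2)\Lambda/\eta}\le CH^3\sqrt{R/(t\sigma)}.$$

The regular bases thus contribute at most $C(n+1)^{r-1}H^3\sqrt{R/(t\sigma)}\,\Pr(E)$. Add (11) and $3u$, and use $H^3\le K(n\ln m)^3u^{-1/(2r)}$. $\square$

**Theorem 4.3** *Assume (3) and (8), and let $A$, $b$ and $c$ be perturbed as above. Almost surely on $\mathcal E$, the algorithm* pivot_bb *terminates with an exactly optimal solution of (2). It solves at most $K\sigma^{-q/2}\ln(1/\sigma)$ linear programs in expectation. For every $\gamma\in(0,1]$, its expected total number of pivots is at most*

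$$K\sqrt R\,(n\ln m)^{r+2}\,\sigma^{-(q+1)/2-\gamma},\qquad r=\lceil8q^2/\gamma\rceil.$$

*Proof.* Let $E_S$ be the event that $\mathrm P'(S)$ is solved, and put $J=\lceil(4q+3)\log_2(1/\sigma)\rceil$. By Lemma 4.1,

$$\sum_{S\text{ of level }j}\Pr(E_S)\le K\sigma^{-q/2}\min\{1,2^{J-j}\}.\tag{13}$$

Summing over $j$ bounds the number of linear programs and proves almost sure termination. On termination, $S^1$ is covered by simplices that are settled or satisfy $\beta(S)\le\alpha$. Hence $\alpha=F^*$.

Almost surely, each ray followed by the algorithm passes from one basis cone to the next through a common facet. It therefore costs fewer pivots than the number of bases it meets.

Given $c$, the profit vector of $\mathrm P'(S)$ is fixed and $E_S$ is determined by $(A,b)$. Apply Lemma 4.2, and then Jensen's inequality in $c$. The expected cost of $S$ is at most

$$K\sqrt R\,(n\ln m)^{r+2}\sigma^{-1/2-1/r}\Pr(E_S)^{1-1/r}.$$

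There are $2^{qj}$ simplices of level $j$, and $r\ge2(q+1)$. Hölder's inequality and (13) give

$$\sum_S\Pr(E_S)^{1-1/r}\le K\sigma^{-q/2}\sum_{j\ge0}2^{qj/r}\min\{1,2^{J-j}\}^{1-1/r}\le K\sigma^{-q/2-q(4q+3)/r}.$$

The result follows because $1+q(4q+3)\le8q^2\le\gamma r$. $\square$

Kuno's relaxation is what makes this analysis possible. Keeping the constraint $x\in S$ would add unperturbed rows to every linear program, and Lemma 3.1 would no longer apply.

## 5 Lower bounds

We first describe what a simplicial algorithm has established when it stops. Call a set $\mathcal V$ of vertices of $D$ an *$\varepsilon$-certificate* for (2) if the following holds. For each $x\in S^1$, there are $p\in\mathbb R^q$ and $(x',y')\in\mathcal V$ such that $(x',y')$ maximizes $(p,d)\cdot z$ over $D$ and

$$f(x)+c\cdot x+p\cdot(x'-x)+d\cdot y'\le F^*+\varepsilon.\tag{14}$$

The solutions $\omega$ computed by any terminating simplicial algorithm based on $\mathrm P'(S)$ form such a set. If $x$ lies in a simplex with $\beta(S)\le\alpha+\varepsilon$, take $p=p_S+c$. If it lies in a settled simplex, take $p=\nabla f(x)+c$.

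Suppose that each linear program is solved by primal pivots from some previously visited vertex. The visited vertices then form a connected subgraph of the graph of $D$, and this subgraph contains the certificate. We construct instances in which every such subgraph is large.

### A deformed product of polygons

Fix $q\ge1$ and let $\sigma$ be sufficiently small in terms of $q$. Constants in this section depend only on $q$. Put $\tilde\sigma=\sigma\ln^3(1/\sigma)$, and let $N=2^\ell$ be the largest power of two with $N^2\le1/\tilde\sigma$. For $0\le i<N$, define

$$\theta=\frac1N,\quad\kappa=\frac{\theta^2}{20\ell},\quad\xi=\frac{\kappa}{10^5q},\quad t_i=i\theta,\quad e_i=(\cos2\pi t_i,\sin2\pi t_i).$$

List the $N$ binary words of length $\ell$ in a Gray code, so that consecutive words differ in one bit. Let $u_{il}$ be $(1,0)$ or $(0,1)$ according as bit $l$ of word $i$ is $0$ or $1$.

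For each $j=1,\dots,q$, introduce variables $x_j,y_j\in\mathbb R$ and $v_{j1},\dots,v_{j\ell}\in\mathbb R^2$, subject to

$$e_i\cdot v_{jl}\le1\qquad(0\le i<N,\ 1\le l\le\ell),\tag{15}$$

$$t_ix_j-y_j-\kappa\sum_lu_{il}\cdot v_{jl}\le t_i^2/2\qquad(0\le i<N),\tag{16}$$

$$-\theta\le x_j\le1,\qquad y_j\le1.\tag{17}$$

The objective is $\|x\|^2/2+c\cdot x-\sum_jy_j$, where $c$ has mean zero. The $y_j$ and $v_{jl}$ together play the role of $y$ in (2). We have $n=2q(\ell+1)$ and $m\le\sigma^{-1/2}$, so (3) holds. Take $R=2\sqrt n$, and choose $S^1\supset[-1,2]^q$ with $\rho=3q$.

Divide the rows by two, so that their norms are at most one, and perturb them. For the analysis, multiply them by two again. By (4), with probability at least $1-1/m$, the vector $c$ has norm $O(\sigma\ell)$ and every slack changes by $O(\sigma\ell^{3/2})$ on the ball of radius $R$. Since $\xi$ has order $\sigma\ell^2$, we then have

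$$\|c\|\le\xi,\quad\text{and each slack changes by at most }\xi\text{ on that ball}.\tag{18}$$

We assume (18) from now on.

The constraints fall into $n/2$ cyclically ordered *groups*. For each pair $(j,l)$, one group consists of (15). For each $j$, another consists of $x_j\ge-\theta$, the constraints (16) in order, $x_j\le1$ and $y_j\le1$.

**Lemma 5.1** *The event $\mathcal E$ holds. At every vertex of $D$, exactly two constraints of each group are active, and they are consecutive. Moving along an edge shifts one such pair by one position.*

*Proof.* A point satisfying (15)–(17) up to $\xi$ has

$$\|v_{jl}\|\le(1+\xi)/\cos(\pi\theta)\le1+6\theta^2,\tag{19}$$

and all its coordinates are at most $1.1$ in absolute value. Thus $D$ does not meet the sphere of radius $R$. It contains the point with all $x_j=y_j=1/2$ and $v_{jl}=0$. By convexity, $D$ lies inside the ball, and $\mathcal E$ follows.

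If two nonconsecutive constraints of a group (15) were active, we would have $\|v_{jl}\|\ge(1-\xi)/\cos(2\pi\theta)$, contrary to (19).

Next, $t_ix_j-t_i^2/2=x_j^2/2-(x_j-t_i)^2/2$. The coupling term and the noise in (16) total at most $\theta^2/9$ in absolute value. An active constraint $i$ of (16) therefore satisfies

$$(x_j-t_i)^2<\min_{i'}(x_j-t_{i'})^2+\theta^2/2.$$

At most two indices have this property, and they are consecutive. Only $i=0$ has it if $x_j\le0$, and only $i=N-1$ has it if $x_j\ge1-\theta$. An active constraint of (16) also forces $y_j<0.6$, and the two bounds on $x_j$ cannot both be active.

So at most two consecutive constraints of each group are active at any point of $D$. A vertex needs $n$ active constraints, and adjacent vertices share $n-1$ of them. Both remaining assertions follow. $\square$

For $p\in[0,1-\theta]^q$, write $p_j=(1-s_j)t_{i_j}+s_jt_{i_j+1}$, where $0\le i_j\le N-2$ and $s_j\in[0,1]$. We call $(i_1,\dots,i_q)$ a *cell* of $p$, and put

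$$\bar u_{jl}=(1-s_j)u_{i_jl}+s_ju_{i_j+1,l}.$$

**Lemma 5.2** *At a vertex optimal for $(p,d)$, the active normals $e_i$ of group $(j,l)$ make angles less than $0.1$ with $\bar u_{jl}$. If cells of $p$ and $p'$ differ by at least two in some coordinate, their optimal vertices are at graph distance at least $N/5$.*

*Proof.* Combine constraints $i_j$ and $i_j+1$ of (16) with weights $1-s_j$ and $s_j$, and sum over $j$. If $\Gamma$ is the resulting right-hand side, every point of $D$ satisfies

$$p\cdot x-\sum_jy_j\le\Gamma+\kappa\sum_{j,l}\bar u_{jl}\cdot v_{jl}+q\xi.$$

For comparison, set $v_{jl}=(1-\xi)\bar u_{jl}/\|\bar u_{jl}\|$. Choose $(x_j,y_j)$ so that those two unperturbed constraints have slack $\xi$. Then $x_j$ is within $\theta/10$ of $t_{i_j}+\theta/2$. The other constraints (16) have slack at least $0.8\theta^2-2\kappa\ell>\xi$, and (15) and (17) have slack at least $\xi$. This point lies in $D$ and has value

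$$\Gamma+\kappa(1-\xi)\sum_{j,l}\|\bar u_{jl}\|-q\xi.$$

An optimal point therefore satisfies

$$\sum_{j,l}\left(\|\bar u_{jl}\|-\bar u_{jl}\cdot v_{jl}\right)\le2\cdot10^{-5}+q\ell\xi.$$

Each term is at least $-6\theta^2$ by (19), so each is at most $3\cdot10^{-5}$. Since $\|\bar u_{jl}\|\ge1/\sqrt2$, the vector $v_{jl}$ is within $0.01$ of $\bar u_{jl}/\|\bar u_{jl}\|$. An active normal satisfies $e_i\cdot v_{jl}\ge1-\xi$, and so is within $O(\theta)$ of $v_{jl}$. This proves the first assertion.

If $|i_j-i'_j|\ge2$, the words $i_j,i_j+1$ and the words $i'_j,i'_j+1$ form two disjoint edges of the binary cube. Some bit $l$ is constant on both edges and takes different values on them. The corresponding vectors $\bar u_{jl}$ are perpendicular. By Lemma 5.1, passing from one optimal vertex to the other takes at least $(\pi/2-0.2)N/(2\pi)\ge N/5$ edges. $\square$

**Theorem 5.3** *Fix $q\ge1$ and let $\sigma$ be sufficiently small. The instance above has $n=O(\ln(1/\sigma))$, $m\le\sigma^{-1/2}$, $R=2\sqrt n$ and $L=1$. With probability at least $1-1/m$, it satisfies $\mathcal E$ and the following:*

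*(i) $V(W)\ge K^{-1}\tilde\sigma^{-q}$;*

*(ii) for $0\le\varepsilon\le\sigma$, every connected subgraph of the graph of $D$ that contains an $\varepsilon$-certificate has at least $K^{-1}\tilde\sigma^{-(q+1)/2}$ vertices.*

*Proof.* (i) Fix a cell and let $s$ range over $[0,1]^q$. Let $l_j$ be the bit in which words $i_j$ and $i_j+1$ differ. By Lemma 5.1, every vertex is nondegenerate. The optimal dual solution for $(p,d)$ is therefore unique, and is a continuous function of $s$.

The multipliers $\lambda_i$ of group $(j,l_j)$ do not all vanish. Otherwise we could shift its active pair around the whole cycle while remaining optimal, contrary to Lemma 5.2. Hence

$$\psi_j(s)=\arg\sum_i\lambda_ie_i$$

is continuous and is within $0.1$ of $\arg\bar u_{jl_j}$. On the faces $s_j=0$ and $s_j=1$, the latter angle equals $0$ and $\pi/2$, in some order. By the Poincaré–Miranda theorem, $(\psi_1,\dots,\psi_q)$ takes every value in $[0.1,\pi/2-0.1]^q$.

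When $\psi_j$ is an odd multiple of $\pi/N$, it determines the active pair of its group. The cell thus has at least $(N/5)^q$ different optimal vertices. By Lemma 5.2, the $(N/2)^q$ cells with even coordinates have disjoint sets of optimal vertices. We conclude that $V(W)\ge(N^2/10)^q$.

(ii) On $D$, we have

$$x_j^2/2-y_j\le\min_i(x_j-t_i)^2/2+\theta^2/9\le\theta^2.$$

Hence $F^*+\varepsilon\le K\theta^2$.

Let $x\in[1/4,3/4]^q$, and let $p$ be as in (14). For any unit vector $e$, put $x''=x+\theta e$. The point with this $x$-part, with $y_j=(x''_j)^2/2+\xi$ and with all $v_{jl}=0$, is feasible. Comparing it with the maximizer in (14) gives

$$\theta\,(p-x)\cdot e-\theta^2/2+c\cdot x-q\xi\le K\theta^2.$$

It follows that $\|p-x\|\le K\theta$.

Let $x$ range over a grid in $[1/4,3/4]^q$ whose mesh is a sufficiently large constant multiple of $\theta$. We obtain at least $N^q/K$ vectors $p\in[0,1-\theta]^q$, whose cells pairwise differ by at least two in some coordinate. By Lemma 5.2, the certificate contains equally many vertices at mutual graph distance at least $N/5$.

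The open graph balls of radius $N/10$ around these vertices are disjoint. A connected subgraph containing all the centers has at least $N/10$ vertices in each ball. Its size is therefore at least $N^{q+1}/K$. $\square$

On these instances, $n$, $\ln m$ and $R$ are $O(\ln(1/\sigma))$. With $k=q+1$, part (i) matches Theorem 3.3 up to logarithmic factors, and part (ii) matches Theorem 4.3 up to a factor $\sigma^{-o(1)}$. In particular, part (ii) applies to every terminating run under the extended $\omega$-subdivision rule of [12], with tolerance at most $\sigma$ and any primal reoptimization procedure.

## 6 Concluding remarks

For fixed rank $k$, we have identified two exponents of $1/\sigma$. The vertices that can matter to some objective number $\sigma^{-(k-1)}$ on the worst smoothed instances. Under the assumptions of Section 4, branch-and-bound over a fixed feasible set reduces the exponent to $k/2$, up to an arbitrarily small loss. Warm starts cannot reduce it further. Theorem 3.3 also bounds the expected number of nondominated extreme points of a perturbed linear program with $k$ objectives.

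The results have several limits. The noise affects all coefficients, so sparse matrices and unperturbed sign constraints, as in the experiments of [12], are not covered. The lower bounds use nearly $\sigma^{-1/2}$ constraints, and so establish optimality among bounds that are polylogarithmic in $m$. The power of $n\ln m$ in Theorem 4.3 grows as $\gamma$ decreases, and that theorem uses Freudenthal's subdivision. Whether $\gamma$ can be removed, and whether an $\omega$-subdivision rule attains the exponent $k/2$, are questions we leave open.
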